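\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}[1]{\lfloor#1\rceil}

\begin{document}
\begin{frontmatter}

\title{The optimal worst-case accuracy of finite-dimensional Filippov differentiators, and a predefined-time redesign with bounded gains that approaches it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a signal with $|y^{(n+1)}|\le L$ be measured with noise of unknown amplitude $N$. With unrestricted memory, the best causal exact differentiators estimate $y^{(i)}$ with steady-state worst-case error $C_{n,i}L^{i/(n+1)}N^{1-i/(n+1)}$. We determine the corresponding constant for differentiators with finitely many states, modeled as Filippov differential inclusions. It is the value $F_{n,i}$ of a Landau--Kolmogorov problem with two noise levels. No such differentiator has a small-noise constant below $F_{n,i}$, whatever its dimension, time-varying gains and output map. Conversely, for every $\varepsilon>0$ and every deadline $T_c$, a redesign of Levant's differentiator with bounded gains is exact from $T_c$ on and has constant at most $(1+\varepsilon)F_{n,i}$ at every noise level. This bound holds after a transient, which ends by $T_c$ if the noise is small. The dimension and the output map of the redesign are obtained non-constructively. We show that $F_{1,1}=C_{1,1}$ and $F_{n,i}\le2^{i/(n+1)}C_{n,i}$, but that $F_{n,i}>C_{n,i}$ whenever $1\le i<n$. In that case, achieving a constant strictly between the two over a range of noise amplitudes with ratio $Q$ takes $\Theta(\log Q)$ states.
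\end{abstract}

\end{frontmatter}

\section{Introduction}

A robust exact differentiator recovers the first $n$ derivatives of a signal with $|y^{(n+1)}|\le L$. After a transient, its error is zero if the measurement is clean and small if the noise is small~\cite{Levant2003}. When there is a deadline, the transient should end before a time $T_c$ chosen by the user, for every initial error. This can be achieved with time-invariant correction terms~\cite{Seeber2021,Moreno2022} or, for polynomial signals, with a time-varying gain (\textit{TVG}) that diverges at $T_c$~\cite{Holloway2019}. Aldana-L\'opez et al.~\cite{Aldana2022} achieve it by redesigning a base differentiator, and give conditions under which the \textit{TVG} is bounded. They leave optimal tuning under noise for future work. We study the question behind that one: how accurate can such an algorithm be if its gains, its structure and its number of states are all free?

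For sliding-mode differentiators, the order of the error is well understood. Under noise of amplitude $N$, the error of Levant's differentiator in the $i$-th derivative is proportional to $L^{i/(n+1)}N^{1-i/(n+1)}$, and these exponents cannot be improved~\cite{Levant2003,Levant2017}. What remains is the constant. For $n=1$, no causal exact differentiator has a constant below $2\sqrt2$~\cite{SH2023}, and the super-twisting differentiator can be tuned arbitrarily close to this value~\cite{Seeber2023}. Two states are thus enough at first order.

For arbitrary order, Seeber and Haimovich~\cite{SH2026} recently determined the least worst-case error of causal exact differentiators and showed that it is attained. Their differentiators are operators on the measured signal, with no restriction on memory. To our knowledge, it has remained open whether finitely many states can approach this optimum for $n\ge2$, for instance through a \textit{TVG}, gain adaptation or additional filtering states~\cite{Levant2020}.

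We show that they cannot, and we identify what they can achieve. The optimal constant for finite-dimensional Filippov systems is the value $F_{n,i}$ of an explicit extremal problem. For $1\le i<n$ it exceeds the unrestricted optimum, by a margin that does not shrink as states are added. It is approached by predefined-time differentiators with bounded gains, so a deadline and a gain bound cost nothing further. The constant $F_{n,i}$ can be beaten on a limited range of noise amplitudes, and the number of states needed is logarithmic in that range.

Several ingredients have precedents. The Borsuk--Ulam theorem is a classical source of lower bounds for continuous encodings~\cite{DeVore1989}. Adapting a time window to the observed noise is the idea of~\cite{SH2023}. Detecting convergence from the residual appears in~\cite{Angulo2011}, and running a fixed system in a transformed time is the method of~\cite{Aldana2022}. Our output map comes from intersecting intervals, as in McShane's extension theorem~\cite{McShane1934}.

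Section~\ref{Sec:Main} states the problem and the results. Section~\ref{Sec:Ex} evaluates the constants at low orders, and Section~\ref{Sec:Con} concludes. The general results are proved in the Appendix.

\medskip
\noindent\textbf{Notation:}
We write $\sgn{x}^\beta=|x|^\beta\operatorname{sign}(x)$, with $\sgn{x}^0=\operatorname{sign}(x)$. The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A bound on $y^{(n+1)}$ means that $y\in C^n$, that $y^{(n)}$ is locally Lipschitz, and that the bound holds almost everywhere (a.e.). The class $\Y_L$ consists of the signals on $[0,\infty)$ with $|y^{(n+1)}|\le L$. Throughout, $L>0$, $1\le i\le n$ and
\[
a=1-\frac{i}{n+1}\in(0,1).
\]

\section{Problem statement and main results}
\label{Sec:Main}

\subsection{Problem statement and preliminaries}

The measurement is $u=y+\nu$, where $y\in\Y_L$ and $\nu$ is measurable with $|\nu(t)|\le N$. The designer knows $L$ but not $N$.

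\begin{definition}
\label{Def:Diff}
A \emph{differentiator of dimension $d$} is a system
\begin{equation}
\label{Eq:Diff}
\dot\xi\in\mathcal K(t,\xi,u),\qquad \hat y_i=H_i(t,\xi,u),\qquad \xi\in\R^d,
\end{equation}
where $\mathcal K$ is upper semicontinuous in $(t,\xi,u)$ with nonempty compact convex values, and no solution escapes in finite time when $u$ is locally bounded. The output maps $H_i$ are arbitrary.
\end{definition}

A differential equation with a locally bounded, possibly discontinuous right-hand side is read as the inclusion obtained by taking the convex hull of its limit values at each $(t,\xi,u)$. For terms such as $\operatorname{sign}(z_0-u)$ this is the usual Filippov interpretation~\cite{Filippov1988}. Definition~\ref{Def:Diff} therefore covers the differentiators of~\cite{Levant2003,Seeber2021,Moreno2022,Levant2020} and the bounded-gain differentiators of~\cite{Aldana2022}.

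We say that \eqref{Eq:Diff} has \emph{bounded gains} if $\mathcal K$ is bounded on bounded sets of $(\xi,u)$, uniformly in $t\ge0$. It is \emph{exact from $T_c$ on} if $\nu=0$ implies $\hat y_i(t)=y^{(i)}(t)$ for all $t\ge T_c$, all $y\in\Y_L$, all initial states and all solutions.

Fix any initial state $\xi(0)$. The steady-state worst-case error and the \emph{accuracy constant} are
\[
M_i(N)=\lim_{T\to\infty}\ \sup\,|\hat y_i(t)-y^{(i)}(t)|,\qquad
\gamma_i=\limsup_{N\to0^+}\frac{M_i(N)}{L^{1-a}N^a}.
\]
The supremum is over all $t\ge T$, all $y\in\Y_L$ with $y(0)=\dots=y^{(n)}(0)=0$, all noises bounded by $N$ and all solutions. Fixing the initial data strengthens our lower bounds. Our upper bounds hold for all initial data.

\begin{problem}
\label{Problem}
Find the infimum of $\gamma_i$ over all finite-dimensional differentiators. Decide whether it can be approached with bounded gains and exactness from a given time $T_c$ on.
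\end{problem}

The benchmark is the optimum for unrestricted memory. Let
\[
\G(N)=\{g:(-\infty,0]\to\R\ :\ |g|\le N,\ |g^{(n+1)}|\le2\},\qquad
C_{n,i}=\sup_{g\in\G(1)}g^{(i)}(0).
\]
By the Landau--Kolmogorov inequality on a half-line~\cite{SC1970}, the intermediate derivatives of functions in $\G(N)$ are uniformly bounded, so $0<C_{n,i}<\infty$. By scaling, the supremum of $g^{(i)}(0)$ over $\G(N)$ is $C_{n,i}N^a$.

\begin{remark}
The constant $C_{n,i}$ is the steady-state optimum for causal exact operators, the class studied in~\cite{SH2023,SH2026}. We recall why, for $L=1$. If $g$ is a time shift of a compactly supported element of $\G(N)$, an exact differentiator must follow the input $-g/2$, although the true signal may be $g/2$. Conversely, let $\Omega_t(N)$ be the supremum of $g^{(i)}(t)$ subject to $|g|\le N$ and $|g^{(n+1)}|\le2$ on $[0,t]$. It is concave, hence subadditive, in $N$, and it tends to $C_{n,i}N^a$ as $t\to\infty$. The intervals with center $y^{(i)}(t)$ and radius $\Omega_t(\sup_{[0,t]}|u-y|)$, $y\in\Y_1$, thus intersect pairwise. Any common point is an estimate with constant $C_{n,i}$.
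\end{remark}

\subsection{Main results}

The answer to Problem~\ref{Problem} is given by the following extremal problem.

\begin{definition}
\label{Def:Splice}
A \emph{splice} consists of numbers $\tau,N_1,N_2\ge0$ with $N_1+N_2>0$, functions $g_1\in\G(N_1)$ and $g_2\in\G(N_2)$, and a function $g\in C^n((-\infty,\tau])$ such that
\[
g=g_1+g_2\ \text{ on }(-\infty,0],\qquad
|g|\le N_1+N_2,\quad|g^{(n+1)}|\le2\ \text{ on }[0,\tau].
\]
Taking the supremum over all splices, we set
\[
F_{n,i}=\sup\frac{g^{(i)}(\tau)}{N_1^a+N_2^a}.
\]
\end{definition}

A splice describes two experiments. Until time $0$, each has its own measurement that looks noise-free, while hiding the noise $-g_1$ or $g_2$. The two measurements have the same derivatives at time $0$ and coincide afterwards. On $[0,\tau]$, the function $g$ is the difference between the true signals. A differentiator that remembers the past can tell the experiments apart. Our first theorem rests on the fact that a finite-dimensional one cannot do so at every scale.

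\begin{theorem}
\label{Th:Lower}
Let $0<c<F_{n,i}$. There is $\Lambda>1$, depending only on $n$, $i$ and $c$, with the following property. For every differentiator of dimension $d$ and every $\bar N>0$, there is $N\in[\Lambda^{-(d+1)}\bar N,\bar N]$ such that
\[
M_i(N)>c\,L^{1-a}N^a .
\]
In particular, every finite-dimensional differentiator has $\gamma_i\ge F_{n,i}$.
\end{theorem}
\begin{proof}
See \ref{App:Main}.
\end{proof}

\begin{remark}
The proof can start from any state at any time. It therefore also covers algorithms whose \textit{TVG} diverges at $T_c$ and which have the form \eqref{Eq:Diff} afterwards. It does not cover algorithms with delays, or hybrid algorithms with discrete memory.
\end{remark}

We now describe a redesign that approaches this bound. Dividing $u$ by $L$ and multiplying the outputs by $L$, we may assume $L=1$. Define the residual and the channel signals
\[
w=z_0-u,\qquad f_j=\sgn{w}^{j/(n+1)}\quad(j=0,\dots,n+1),\qquad f_{n+2}=1 .
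\]
The base is Levant's differentiator
\begin{equation}
\label{Eq:Base}
\dot z_j=z_{j+1}-l_jf_{n-j}\quad(j=0,\dots,n-1),\qquad \dot z_n=-l_nf_0 .
\end{equation}
For an integer $K\ge2n+4$, we add a \emph{recorder} with a scale $r$ and a vector $\mathbf m=(m_{jk})$, where $0\le j\le n+2$ and $1\le k\le K$:
\begin{equation}
\label{Eq:Rec}
\dot r=\begin{cases}1+|w|&\text{if }|w|>\sgn{r}^{n+1},\\-1/K&\text{otherwise,}\end{cases}
\qquad\qquad
\dot m_{jk}=f_j-k\,\psi(m_{jk},r).
\end{equation}
Here, with $S(r)=2(1+|r|^{n+1})$, the value $\psi(m,r)$ is $m/r$ clipped to $[-S(r),S(r)]$ if $r>0$, and $S(r)\operatorname{sign}(m)$ if $r\le0$. The recorder is thus a bank of first-order filters running in the time $\int dt/r$. The outputs are
\begin{equation}
\label{Eq:Out}
\hat y_i=z_i-\varphi_i(\mathbf m),\qquad i=1,\dots,n .
\end{equation}

Time enters only through a start-up schedule for the full state $\xi=(\mathbf z,r,\mathbf m)$. Let $0<\sigma<T_c/4$ and $t_1=T_c/4+\sigma$.
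\begin{enumerate}
\item[(S1)] On $[0,T_c/4)$, let $\dot\xi=-(2\pi/T_c)(1+\|\xi\|^2)\,\xi/\|\xi\|$, with value $0$ at $\xi=0$.
\item[(S2)] On $[T_c/4,t_1)$, let $\dot z_j=\kappa_j(t)u$. Here $\kappa_j$ is the polynomial of degree at most $n$ such that $\int_{T_c/4}^{t_1}\kappa_jP\,dt=P^{(j)}(t_1)$ for all polynomials $P$ of degree at most $n$, as in algebraic differentiation~\cite{Mboup2009}. From $t_1$ on, use \eqref{Eq:Base}.
\item[(S3)] Keep $r$ and $\mathbf m$ constant on $[T_c/4,T_c/2)$. From $T_c/2$ on, use \eqref{Eq:Rec}.
\end{enumerate}

\begin{theorem}
\label{Th:Upper}
Let $n\ge1$ and $L,T_c,\varepsilon>0$. There are parameters $l_0,\dots,l_n,\sigma,K$ and continuous functions $\varphi_1,\dots,\varphi_n$ for which the redesigned differentiator has bounded gains and satisfies the following. For every $N\ge0$ there is $T(N)<\infty$ such that
\begin{equation}
\label{Eq:Upper}
|\hat y_i(t)-y^{(i)}(t)|\le(1+\varepsilon)\,F_{n,i}\,L^{\frac{i}{n+1}}N^{1-\frac{i}{n+1}},\qquad t\ge T(N),\quad i=1,\dots,n,
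\end{equation}
for all $y\in\Y_L$, all noises bounded by $N$, all initial states and all solutions. Moreover, $T(N)\le T_c$ for all sufficiently small $N\ge0$. In particular, the differentiator is exact from $T_c$ on.
\end{theorem}
\begin{proof}
See \ref{App:Main}.
\end{proof}

Together, the two theorems solve Problem~\ref{Problem}: the infimum is $F_{n,i}$, with or without a deadline and bounded gains.

\begin{remark}
The dynamics of the redesign are explicit, but $K$ and the $\varphi_i$ come from compactness and selection arguments. We do not bound the dimension $n+2+(n+3)K$ in terms of $\varepsilon$. Unlike~\cite{Aldana2022}, we make no stability claim for the start-up interval, during which the initial estimate is discarded.
\end{remark}

The next result compares the finite-dimensional optimum with the unrestricted one.

\begin{proposition}
\label{Prop:Gap}
For $1\le i\le n$ we have $C_{n,i}\le F_{n,i}\le2^{i/(n+1)}C_{n,i}$. If $i<n$, then $F_{n,i}>C_{n,i}$.
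\end{proposition}
\begin{proof}
See \ref{App:Prop}.
\end{proof}

Thus, at every order, finitely many states suffice to come within a factor of two of the unrestricted optimum. For $n\ge2$, however, the optimum itself cannot be approached. Additional states help when the noise amplitude is confined to a known range.

\begin{proposition}
\label{Prop:Log}
Let $i<n$ and $C_{n,i}<c<F_{n,i}$. For $\bar N>0$ and $Q>1$, let $d(Q)$ be the least dimension of a differentiator with $M_i(N)\le cL^{1-a}N^a$ for all $N\in[\bar N/Q,\bar N]$. There are $A_1,A_2>0$, depending only on $n$, $i$ and $c$, such that
\[
A_1\log Q-1\le d(Q)\le A_2(1+\log Q).
\]
The upper bound is achieved with bounded gains, a continuous output map, and exactness of $\hat y_i$ from any given $T_c>0$ on.
\end{proposition}
\begin{proof}
See \ref{App:Prop}.
\end{proof}

\section{Examples and comparisons}
\label{Sec:Ex}

The first example explains why the gap does not appear in the first-order results of~\cite{SH2023,Seeber2023}.

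\begin{example}
For $n=1$ we have $F_{1,1}=C_{1,1}=2\sqrt2$. The value of $C_{1,1}$ is Landau's classical one. For a splice, put $A_\alpha=N_\alpha+g_\alpha(0)\in[0,2N_\alpha]$, $\alpha=1,2$. Taylor's formula gives $-N_\alpha\le g_\alpha(0)-\dot g_\alpha(0)s+s^2$ for all $s\ge0$, so $\dot g_\alpha(0)\le2\sqrt{A_\alpha}$. On $[0,\tau]$, the quantity $\dot g^2-4g$ is nonincreasing wherever $\dot g>0$.

Suppose $\dot g(\tau)>0$. If $\dot g$ has a zero in $[0,\tau]$, starting from the last one gives $\dot g(\tau)^2\le8(N_1+N_2)$. Otherwise,
\[
\dot g(\tau)^2\le4\big(\sqrt{A_1}+\sqrt{A_2}\big)^2+4(2N_1+2N_2-A_1-A_2)\le8\big(\sqrt{N_1}+\sqrt{N_2}\big)^2 .
\]
In both cases $\dot g(\tau)\le2\sqrt2\,(\sqrt{N_1}+\sqrt{N_2})$.
\end{example}

The second example quantifies the gap for the estimation of a velocity under bounded jerk.

\begin{example}
For $n=2$ and $i=1$,
\[
C_{2,1}=\frac{9}{12^{1/3}}\approx3.93,\qquad F_{2,1}\ge\frac65\cos^2\Big(\frac\pi9\Big)\,C_{2,1}>4.16 .
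\]
To see this, rescale time so that the bound $2$ on third derivatives becomes $24$. Both constants are then multiplied by $12^{1/3}$. Let $V(x)=4x^3-3x$ on $[-\frac12,1]$, and continue $V$ to the left by successive even reflections of its arc over $[-\frac12,\frac12]$. Then $|V|\le1$, $|V'''|=24$ and $V'(1)=9$. Quadratic interpolation at $-\frac12,\frac12,1$ gives, for any $h$,
\[
|h'(1)|\le\big(\tfrac13+3+\tfrac83\big)\|h\|_\infty+\tfrac18\|h'''\|_\infty .
\]
Hence the rescaled $C_{2,1}$ equals $9$, a classical value~\cite{SC1970}.

Now let $x_*=\cos(\pi/9)$, so that $V(x_*)=\frac12$. Take $\tau=\frac14$, $N_1=1$, $N_2=\frac1{27}$, $g_1(t)=V(x_*-\frac14+t)$ and $g_2(t)=V(1+3t)/27$. On $[0,\frac14]$, let
\[
g(t)=V\big(x_*-\tfrac14+t\big)+\tfrac1{27}+t+4t^2 .
\]
The last three terms form the quadratic Taylor polynomial of $g_2$ at $0$. On $[0,\frac14]$ we have $g'''=24$, and $g$ increases from a value above $-1$ to $N_1+N_2$. So this is a splice. It has $\dot g(\tau)=12x_*^2$ and $N_1^{2/3}+N_2^{2/3}=10/9$, which proves the claim.
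\end{example}

Consequently, no tuning of the second-order differentiators in~\cite{Levant2003,Moreno2022,Aldana2022}, and no filtering order in~\cite{Levant2020}, gives $\gamma_1\le4.16$. By Theorem~\ref{Th:Upper} and Proposition~\ref{Prop:Gap}, a predefined-time differentiator with bounded gains and $\gamma_1<4.96$ exists.

\section{Conclusion}
\label{Sec:Con}

The optimal accuracy constant of finite-dimensional Filippov differentiators is $F_{n,i}$, and it can be approached with bounded gains under any deadline. For every derivative below the highest, it is strictly larger than the optimum for unrestricted memory. The reason is that noise may first reveal itself at any scale, and finitely many states cannot retain the past at all scales.

We have not decided whether $F_{n,n}=C_{n,n}$ for $n\ge2$, or whether the infimum in Problem~\ref{Problem} is attained. Explicit output maps and bounds on $K$ would be needed to make the redesign a practical algorithm.

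\appendix

\section{On indistinguishable measurements}

Throughout the Appendix, $L=1$. We first turn a splice into a pair of test signals.

\begin{lemma}
\label{Lem:Test}
Let $0<c<F_{n,i}$. There are numbers $c'>c$, $N_\pm>0$, $W>\delta>0$ and $\tau\ge0$, functions $p_\pm,Y_\pm$ on $\R$ with $(n+1)$-th derivatives bounded by $1$, and a continuous function $v$ on $[0,\tau]$, such that:
\begin{enumerate}
\item[(i)] $p_\pm$ vanish outside $[-W,-\delta]$, and $Y_\pm$ vanish on $(-\infty,-W]$;
\item[(ii)] $|Y_\pm-p_\pm|\le N_\pm-\delta$ on $(-\infty,0]$, and $|Y_\pm-v|\le N_\pm$ on $[0,\tau]$;
\item[(iii)] $Y_+^{(i)}(\tau)-Y_-^{(i)}(\tau)\ge c'(N_+^a+N_-^a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $c'\in(c,F_{n,i})$ and a splice whose ratio exceeds $c'$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[-\frac12,\infty)$. Write $\chi_B(t)=\chi(t/B)$.

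The derivatives of $g_\alpha$ are bounded, so $|(\chi_Bg_\alpha)^{(n+1)}|\le2+O(1/B)$. Multiplying $g_1,g_2,g$ by $\chi_B$ and by a constant slightly below $1$, we may therefore assume that $g_1$ and $g_2$ have compact support.

Let $P_\alpha$ be the Taylor polynomial of degree $n$ of $g_\alpha$ at $0$. By Leibniz's rule, $(\chi_BP_\alpha)^{(n+1)}$ is $O(1/B)$ and is supported in $[-B,-B/2]$. Choose a new $B$ so large that this derivative is bounded by $2$ and that $g_1,g_2$ are supported in $[-B/2,0]$. For $t\le0$, define
\[
\tilde p_+=\frac{\chi_BP_1-g_1}2,\quad Y_+=\frac{\chi_BP_1+g_1}2,\quad
\tilde p_-=-\frac{\chi_BP_2-g_2}2,\quad Y_-=-\frac{\chi_BP_2+g_2}2 .
\]
Set $\tilde p_\pm=0$ for $t>0$. Set $Y_\pm=(P_1-P_2\pm g)/2$ on $[0,\tau]$, and continue $Y_\pm$ beyond $\tau$ by their Taylor polynomials of degree $n$. The Taylor polynomial of $g$ at $0$ is $P_1+P_2$, so all four functions are $C^n$. Their $(n+1)$-th derivatives are bounded by $1$.

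On $(-\infty,0]$ we have $Y_+-\tilde p_+=g_1$ and $Y_--\tilde p_-=-g_2$. On $[0,\tau]$ we have $Y_+-Y_-=g$, so $v=(N_2Y_++N_1Y_-)/(N_1+N_2)$ is within $N_1$ of $Y_+$ and within $N_2$ of $Y_-$. Finally, put
\[
p_\pm(t)=\tilde p_\pm(t+\delta),\quad W=B+\delta,\quad N_+=N_1+\delta(1+\|\tilde p_+'\|_\infty),\quad N_-=N_2+\delta(1+\|\tilde p_-'\|_\infty).
\]
Then (i) and (ii) hold, and (iii) holds for small $\delta$.
\end{proof}

\begin{lemma}
\label{Lem:BU}
Consider a differentiator of dimension $d$ with a fixed initial state. Let $\Sigma=\{\theta\in\R^{d+1}:\max_k|\theta_k|=1\}$, and let $u_\theta(t)$ be continuous on $\Sigma\times[0,s]$. Then there are $\theta\in\Sigma$ and solutions for the inputs $u_\theta$ and $u_{-\theta}$ that have the same state at time $s$.
\end{lemma}
\begin{proof}
We use three standard facts about upper semicontinuous inclusions with nonempty compact convex values~\cite[\S7]{Filippov1988}, \cite[Ch.~1]{AubinCellina}. First, if no solution from a compact initial set escapes on a compact time interval, then these solutions are uniformly bounded. Second, on a compact domain there are uniformly bounded Lipschitz functions whose graphs lie in arbitrarily small neighborhoods of the graph of the inclusion. Third, uniform limits of solutions of these approximating equations solve the inclusion.

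Treating $\theta$ as a constant state, the first fact gives a bound $\Xi$ on all solutions for all $\theta$. Compose $\mathcal K$ with the projection of $\xi$ onto the ball of radius $\Xi+1$. This does not change the solutions, because they cannot reach the boundary of that ball. Approximate $\mathcal K$ on the resulting compact domain by Lipschitz functions $G_\ell$, composed with the same projection.

The solution of $\dot\xi=G_\ell(t,\xi,u_\theta)$ at time $s$ defines a continuous map $\Sigma\to\R^d$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\theta_\ell$. The corresponding solutions are uniformly Lipschitz. Along a subsequence, $\theta_\ell$ and both solutions converge, and the third fact completes the proof.
\end{proof}

\section{The recorder and its time scale}

Let $e_j=z_j-y^{(j)}$ and $[\mathbf e]=\max_{0\le j\le n}|e_j|^{1/(n+1-j)}$. Under \eqref{Eq:Base},
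\begin{equation}
\label{Eq:Err}
\dot e_j=e_{j+1}-l_jf_{n-j}\quad(j<n),\qquad \dot e_n=-l_nf_0-y^{(n+1)},\qquad f_{n+1}=e_0-\nu .
\end{equation}
Here $f_0(t)\in[-1,1]$ is the value of the sign selected by the solution. Where $r>0$, the function $\psi$ is continuous, so convexification selects the same value $f_0(t)$ in \eqref{Eq:Rec}. We use the following known property of the base.

\begin{lemma}[\cite{Levant2003,Levant2005,Cruz2019}]
\label{Lem:Levant}
For every $l_n>1$ there are $l_0,\dots,l_{n-1}>0$ and $R_0>0$ such that every solution of \eqref{Eq:Base} on $[t_1,\infty)$, with $|y^{(n+1)}|\le1$ and $|\nu|\le N$, satisfies $[\mathbf e(t)]\le R_0N^{1/(n+1)}$ for all $t\ge t_1+R_0[\mathbf e(t_1)]$.
\end{lemma}

Fix such gains with $l_n=1+\varepsilon$, and let $R=(1+R_0^{n+1})^{1/(n+1)}$. Give channel $j$ the degree $\rho_j=j$ for $j\le n+1$, and put $\rho_{n+2}=0$. Whenever the recorder runs,
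\begin{equation}
\label{Eq:r}
\dot r\ge-1/K\ \text{ a.e.},\qquad \dot r\ge1\ \text{ a.e. on }\{|w|>\sgn{r}^{n+1}\}.
\end{equation}

\begin{lemma}
\label{Lem:Rec}
There is $\sigma>0$ such that the following holds for every $K\ge2n+4$.
\begin{enumerate}
\item[(i)] For $T_c/2\le t'\le t$, every solution satisfies $r(t)\ge0$ and
\begin{equation}
\label{Eq:Mom}
m_{jk}(t)=\omega(t')^km_{jk}(t')+\int_{t'}^t\omega(s)^kf_j(s)\,ds ,
\end{equation}
where $\omega(s)=\exp(-\int_s^t1/r)$ if $r>0$ on $[s,t]$, and $\omega(s)=0$ otherwise.
\item[(ii)] For each $N\ge0$ there is $T_0(N)\ge T_c/2$, equal to $T_c/2$ if $N\le\sigma^{n+1}$, such that, with $b=N^{1/(n+1)}$,
\begin{equation}
\label{Eq:Bounds}
[\mathbf e]\le Rb,\qquad|w|\le(Rb)^{n+1},\qquad r\le Rb,\qquad|m_{jk}|\le2(Rb)^{\rho_j+1}
\end{equation}
on $[T_0(N),\infty)$, for all $y\in\Y_1$, noises bounded by $N$, initial states and solutions.
\end{enumerate}
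\end{lemma}
\begin{proof}
Under (S1), $\arctan\|\xi\|$ decreases at rate $2\pi/T_c$ while $\xi\ne0$. Hence $\xi(T_c/4)=0$, and the recorder starts from zero at $T_c/2$.

(i) Since $\dot r\ge1$ where $r<0$, we have $r\ge0$. Let $B(r)=rS(r)=2(r+r^{n+2})$. At times when $|m_{jk}|>B(r)$, we have $\psi=S(r)\operatorname{sign}(m_{jk})$. Recall that $|f_j|\le1+|w|$. If $|w|>r^{n+1}$ at such a time, then $\frac d{dt}|m_{jk}|\le\dot r\le\frac d{dt}B(r)$. If $|w|\le r^{n+1}$, then
\[
\frac d{dt}|m_{jk}|\le-(1+r^{n+1})\le-\frac2K\big(1+(n+2)r^{n+1}\big)\le\frac d{dt}B(r).
\]
So $|m_{jk}|-B(r)$ cannot become positive. It follows that $m_{jk}=0$ where $r=0$, and $\dot m_{jk}=f_j-km_{jk}/r$ where $r>0$. Variation of constants gives \eqref{Eq:Mom}. If $r$ vanishes in $[t',t]$, apply it to the right of the last zero.

(ii) By scaling, $\int_{T_c/4}^{t_1}|\kappa_j|\le R_1\sigma^{-j}$ with $R_1$ depending only on $n$. Comparing $y$ with its Taylor polynomial at $t_1$ gives
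\[
|e_j(t_1)|\le R_1\sigma^{-j}(\sigma^{n+1}+N).
\]
For $N\le\sigma^{n+1}$, this yields $[\mathbf e(t_1)]\le R_2\sigma$ with $R_2$ depending only on $n$. Choose $\sigma$ with $(1+R_0R_2)\sigma\le T_c/4$. By Lemma~\ref{Lem:Levant}, the first two bounds in \eqref{Eq:Bounds} hold from a time $T_1(N)\ge T_c/2$ on, with $T_1(N)=T_c/2$ for $N\le\sigma^{n+1}$.

After $T_1(N)$, we have $\dot r=-1/K$ whenever $r>Rb$. If $N=0$, this gives $r=0$ and hence $\mathbf m=0$. If $N>0$ and $r\le Rb$, then $|m_{jk}|$ decreases at rate at least $(Rb)^{\rho_j}$ whenever it exceeds $2(Rb)^{\rho_j+1}$. For $N\le\sigma^{n+1}$, the last two bounds hold at $T_c/2$ and therefore persist. For larger $N$, the right-hand side of \eqref{Eq:Err} grows at most linearly, so $r$ and $\mathbf m$ are uniformly bounded at time $T_1(N)$. The last two bounds are then reached in a uniformly bounded time.
\end{proof}

Fix this $\sigma$, and set
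\[
T(N)=T_0(N)+KN^{1/(n+1)}.
\]
A \emph{record} is a triple $(\mathbf m(t),\mathbf e(t),N)$ produced at some time $t\ge T(N)$ by a solution with $y\in\Y_1$ and noise bounded by $N$. By \eqref{Eq:Bounds}, the only record with $N=0$ is $(0,0,0)$. The next lemma is the central step: a large recorder confuses two experiments only as badly as a splice does.

\begin{lemma}
\label{Lem:Pair}
Let $c=(1+\varepsilon)F_{n,i}$. For all sufficiently large $K$, the following holds. If two records $(\mathbf m^\alpha,\mathbf e^\alpha,N_\alpha)$, $\alpha=1,2$, satisfy $b:=\max(N_1,N_2)^{1/(n+1)}>0$ and
\begin{equation}
\label{Eq:Close}
|m^1_{jk}-m^2_{jk}|\le b^{\rho_j+1}/K\quad\text{for all }j,k,
\end{equation}
then $|e^1_i-e^2_i|\le c\,(N_1^a+N_2^a)$.
\end{lemma}
\begin{proof}
Suppose that there are counterexamples for a sequence $K\to\infty$, say with $N_1\ge N_2$. We pass to subsequences without further mention.

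\emph{Step 1: passage to a limit.} Shift time so that both records are taken at time $0$. Divide time and $r$ by $b$, $e_j$ by $b^{n+1-j}$, $f_j$ by $b^{\rho_j}$, $m_{jk}$ by $b^{\rho_j+1}$, and $y,w,\nu,N_\alpha$ by $b^{n+1}$. Relations \eqref{Eq:Err}--\eqref{Eq:Close} and the violated inequality are invariant under this scaling, and we use nothing else. So we may assume $b=N_1=1$ and that $N_2$ converges. History $\alpha$ satisfies \eqref{Eq:Bounds} on $[-KN_\alpha^{1/(n+1)},0]$.

If $N_2\to0$, then $\mathbf e^2(0)$ and each $m^2_{jk}(0)$ tend to zero. In this case, replace the second history by the one with $N_2=0$ in which $y,\nu,\mathbf e,r,\mathbf m$ and $f_0,\dots,f_{n+1}$ vanish on $(-\infty,0]$. In either case, both histories now obey the bounds on intervals that exhaust $(-\infty,0]$, and $m^1_{jk}(0)-m^2_{jk}(0)\to0$ for each fixed $j,k$.

We may assume that $\mathbf e^\alpha$ converges locally uniformly, and that the channels, the noises and the $(n+1)$-th derivatives of the signals converge weak-$*$. By Helly's theorem, the nondecreasing weights $\omega^\alpha$ from \eqref{Eq:Mom}, with $t=0$, converge pointwise. Denote the limits by bars. They satisfy the linear relations \eqref{Eq:Err}, with $|\bar f^\alpha_0|\le1$, $|\bar\nu^\alpha|\le\bar N_\alpha$, and a function bounded by $1$ in place of $y^{(n+1)}$. Moreover,
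\begin{equation}
\label{Eq:Contra}
|\bar e^1_i(0)-\bar e^2_i(0)|\ge c\,(\bar N_1^a+\bar N_2^a),\qquad \bar N_1=1 .
\end{equation}
Since $r\le R$, the weights and their limits satisfy
\begin{equation}
\label{Eq:Decay}
\omega(s)\le\omega(s')\exp\big(-(s'-s)/R\big),\qquad s<s'\le0 .
\end{equation}
Apply \eqref{Eq:Mom} with $t'$ at the left end of each history. By \eqref{Eq:Bounds} and \eqref{Eq:Decay}, its first term tends to zero and $(\omega^\alpha)^k$ converges in $L^1$. Therefore
\begin{equation}
\label{Eq:EqMom}
\int_{-\infty}^0(\bar\omega^1)^k\bar f^1_j\,ds=\int_{-\infty}^0(\bar\omega^2)^k\bar f^2_j\,ds\qquad\text{for all }j\text{ and all }k\ge1 .
\end{equation}

\emph{Step 2: the remembered past is common to both histories.} Push the finite signed measure $\bar\omega^\alpha\bar f_j^\alpha\,ds$ forward to $[0,1]$ by the map $\bar\omega^\alpha$. By \eqref{Eq:EqMom}, the two resulting measures have the same moments, so they coincide. Integrating the function equal to $1/x$ for $x>\lambda$ and to $0$ elsewhere gives
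\begin{equation}
\label{Eq:Level}
\int_{\{\bar\omega^1>\lambda\}}\bar f^1_j\,ds=\int_{\{\bar\omega^2>\lambda\}}\bar f^2_j\,ds,\qquad\lambda>0 .
\end{equation}
Each of these sets is empty or an interval ending at $0$. The constant channel $j=n+2$ shows that they have equal length. Letting $\lambda\to0$, the sets $\{\bar\omega^\alpha>0\}$ have a common left endpoint $s_*\in[-\infty,0]$, taken to be $0$ for an empty set.

By \eqref{Eq:Decay}, $\bar\omega^1$ is strictly increasing on $(s_*,0]$. For $s\in(s_*,0)$, the choice $\lambda=\bar\omega^1(s)$ in \eqref{Eq:Level} thus gives $\int_s^0\bar f_j^1=\int_s^0\bar f_j^2$. Hence $\bar f^1_j=\bar f^2_j$ a.e.\ on $(s_*,0)$, for every $j$. Put $g=\bar e_0^1-\bar e_0^2$. Subtracting the two copies of \eqref{Eq:Err} yields
\begin{equation}
\label{Eq:Recent}
g^{(j)}=\bar e^1_j-\bar e^2_j\quad(j\le n),\qquad|g^{(n+1)}|\le2,\qquad|g|\le\bar N_1+\bar N_2\qquad\text{on }(s_*,0).
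\end{equation}
If $s_*=-\infty$, then $|g^{(i)}(0)|\le C_{n,i}(\bar N_1+\bar N_2)^a\le C_{n,i}(\bar N_1^a+\bar N_2^a)$. Splices with $\tau=N_2=0$ show that $C_{n,i}\le F_{n,i}$, so this contradicts \eqref{Eq:Contra}. Thus $s_*$ is finite.

\emph{Step 3: the forgotten past looks noise-free.} Fix $\alpha$ and numbers $-W<s<s_*$. Along the sequence, $\omega^\alpha(s)\to0$. If $r\ge\delta>0$ on $[s,0]$, then $\omega^\alpha(s)\ge\exp(s/\delta)$. Hence there are $s_K\in[s,0]$ with $r(s_K)\to0$. Put $\delta_K=r(s_K)+W/K$, which tends to zero. By \eqref{Eq:r} and $r\ge0$, we have $r\le\delta_K$ on $[-W,s_K]$, and the subset of this interval where $|w|>r^{n+1}$ has measure at most $\delta_K$.

So $w\to0$ in measure on $[-W,s]$. As $w$ is bounded, $\bar f^\alpha_1=\dots=\bar f^\alpha_{n+1}=0$ a.e.\ on $(-\infty,s_*)$. Now \eqref{Eq:Err} gives
\begin{equation}
\label{Eq:Remote}
(\bar e_0^\alpha)^{(j)}=\bar e_j^\alpha\quad(j\le n),\qquad|(\bar e_0^\alpha)^{(n+1)}|\le2+\varepsilon,\qquad|\bar e_0^\alpha|\le\bar N_\alpha\qquad\text{on }(-\infty,s_*].
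\end{equation}
The $\bar e_j^\alpha$ are continuous, so $g$ is $C^n$ across $s_*$. Shift $s_*$ to the origin and divide $\bar e_0^1$, $-\bar e_0^2$ and $g$ by $\pm(1+\varepsilon/2)$. By \eqref{Eq:Recent} and \eqref{Eq:Remote}, either sign gives a splice with levels $\bar N_1,\bar N_2$ and $\tau=-s_*$. In the unshifted time, this means
\[
|g^{(i)}(0)|\le(1+\varepsilon/2)\,F_{n,i}\,(\bar N_1^a+\bar N_2^a),
\]
which contradicts \eqref{Eq:Contra}.
\end{proof}

\section{Proof of the main results}
\label{App:Main}

For the lower bound, we place copies of the test signals at $d+1$ separated scales. Seen from any one scale, the coarser copies are part of the signal and the finer copies are negligible noise.

\begin{proof}[Proof of Theorem~\ref{Th:Lower}]
Take the objects of Lemma~\ref{Lem:Test}. Choose $q\in(0,\delta/W)$ with $q^{n+1}\|p_\pm\|_\infty\le\delta$. Let $b_k=b_0q^k$ for $k=0,\dots,d$, where $b_0^{n+1}\max(N_+,N_-)=\bar N$. The finitely many levels $N_\pm b_k^{n+1}$ lie in $[\Lambda^{-(d+1)}\bar N,\bar N]$ for
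\[
\Lambda=\max\big(q^{-(n+1)},\,N_+/N_-,\,N_-/N_+\big).
\]

Fix any $s>Wb_0$. For $\theta=(\theta_0,\dots,\theta_d)\in\Sigma$, define
\[
U_{k,\theta}(t)=b_k^{n+1}\Big[\max(\theta_k,0)\,p_++\max(-\theta_k,0)\,p_-\Big]\Big(\frac{t-s}{b_k}\Big),\qquad u_\theta=\sum_{k=0}^dU_{k,\theta}.
\]
Each $U_{k,\theta}$ belongs to $\Y_1$ and is supported in $[s-Wb_k,s-\delta b_k]$. These intervals are pairwise disjoint. By Lemma~\ref{Lem:BU}, some pair of inputs $u_{\pm\theta}$ admits solutions with the same state at time $s$. Replacing $\theta$ by $-\theta$ if necessary, there is $k$ with $\theta_k=1$. Define the true signals
\[
y_\pm(t)=\sum_{\ell<k}U_{\ell,\pm\theta}(t)+b_k^{n+1}Y_\pm\Big(\frac{t-s}{b_k}\Big).
\]
The summands have disjoint supports, so $y_\pm\in\Y_1$. Both signals vanish near $t=0$.

Let $t_*=s+b_k\tau$. The measurement of $y_\pm$ is taken to be $u_{\pm\theta}$ on $[0,s)$, then $b_k^{n+1}v((t-s)/b_k)$ on $[s,t_*]$, and $y_\pm$ afterwards. On $[0,s)$, the terms with index above $k$ contribute at most $\delta b_k^{n+1}$ to the noise. On $[s,t_*]$, the terms with index below $k$ vanish. By Lemma~\ref{Lem:Test}(ii), the noise is therefore bounded by $N_\pm b_k^{n+1}$ at all times.

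The two states agree at $s$ and the two inputs agree on $[s,t_*]$. We may thus continue both solutions identically, so that they give the same output at $t_*$. On the other hand, Lemma~\ref{Lem:Test}(iii) gives
\[
y_+^{(i)}(t_*)-y_-^{(i)}(t_*)\ge c'\Big[(N_+b_k^{n+1})^a+(N_-b_k^{n+1})^a\Big].
\]
So in one of the two experiments the error at $t_*$ is at least $c'N^a$, where $N$ is its noise bound. The set of possible levels $N$ is finite and independent of $s$. One of them therefore occurs for arbitrarily large $s$, and it satisfies $M_i(N)\ge c'N^a>cN^a$. Letting $\bar N\to0$ and then $c\to F_{n,i}$ gives $\gamma_i\ge F_{n,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Upper}]
Choose the gains and $\sigma$ as above, and $K$ so large that Lemma~\ref{Lem:Pair} holds for all $i$. The right-hand side is locally bounded and is time-invariant after $T_c/2$, so the gains are bounded. There is no finite escape: $\|\xi\|$ is nonincreasing under (S1), and afterwards the $(\mathbf z,r)$ dynamics grow at most linearly while $\frac d{dt}|m_{jk}|\le1+|w|$. For $N\le\sigma^{n+1}$ we have $T(N)=T_c/2+KN^{1/(n+1)}$, which is at most $T_c$ for small $N$.

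It remains to choose $\varphi_i$. Let $c=(1+\varepsilon)F_{n,i}$. For $\mathbf x\in\R^{(n+3)K}$, define
\[
\underline\varphi(\mathbf x)=\lim_{\delta\to0^+}\sup\,(e_i-cN^a),\qquad
\overline\varphi(\mathbf x)=\lim_{\delta\to0^+}\inf\,(e_i+cN^a).
\]
The supremum and infimum are over records $(\mathbf m,\mathbf e,N)$ with $\|\mathbf m-\mathbf x\|<\delta$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. By construction, $\underline\varphi$ is upper semicontinuous and $\overline\varphi$ is lower semicontinuous.

First, $\underline\varphi<+\infty$. Otherwise there would be records with $\mathbf m$ bounded and $e_i-cN^a\to\infty$, which forces $N\to\infty$ by \eqref{Eq:Bounds}. These records would eventually satisfy \eqref{Eq:Close} with the record $(0,0,0)$, giving $e_i\le cN^a$, a contradiction. In the same way, $\overline\varphi>-\infty$.

Second, $\underline\varphi\le\overline\varphi$. This is clear at points that records do not approach. At any other point $\mathbf x$, take two sequences of records with $\mathbf m^\alpha\to\mathbf x$ that realize the two limits. If $\max(N_1,N_2)\to0$ along a subsequence, both limits are zero by \eqref{Eq:Bounds}. Otherwise \eqref{Eq:Close} eventually holds, and Lemma~\ref{Lem:Pair} gives $e_i^1-cN_1^a\le e_i^2+cN_2^a$.

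Hence $\mathbf x\mapsto[\underline\varphi(\mathbf x),\overline\varphi(\mathbf x)]\cap\R$ is a lower semicontinuous set-valued map with nonempty closed convex values. By Michael's theorem~\cite[Ch.~1]{AubinCellina}, such a map has a continuous selection $\varphi_i$. Every record satisfies $e_i-cN^a\le\varphi_i(\mathbf m)\le e_i+cN^a$. Since $\hat y_i-y^{(i)}=e_i-\varphi_i(\mathbf m)$, this is \eqref{Eq:Upper}.
\end{proof}

\subsection{Proof of the propositions}
\label{App:Prop}

\begin{proof}[Proof of Proposition~\ref{Prop:Gap}]
Splices with $\tau=N_2=0$ give $F_{n,i}\ge C_{n,i}$. For any splice, $g(\cdot+\tau)/2$ belongs to $\G((N_1+N_2)/2)$. Hence
\[
g^{(i)}(\tau)\le2^{1-a}C_{n,i}(N_1+N_2)^a\le2^{i/(n+1)}C_{n,i}(N_1^a+N_2^a).
\]

Now let $i<n$. Since $i\ge1$, we can fix $\tau>0$ so small that
\begin{equation}
\label{Eq:Tau}
\frac{\tau^{n-i}}{(n-i)!}>a\,C_{n,i}\frac{\tau^n}{n!}.
\end{equation}
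For small $\beta>0$, let $N_2=\beta^{n+1}$ and $g_2(t)=\beta^{n+1}\cos(t/\beta-n\pi/2)$. Then $g_2\in\G(N_2)$. Its Taylor polynomial of degree $n$ at $0$ is $P(t)=\beta t^n/n!+O(\beta^2)$, where the remainder is understood coefficientwise.

Let $N_1=1+\max_{[0,\tau]}|P|$. For any $h\in\G(1)$, put $g_1(t)=h(t-\tau)$ for $t\le0$, and $g(t)=h(t-\tau)+P(t)$ on $[0,\tau]$. This defines a splice. Taking the supremum over $h$ gives
\[
F_{n,i}\ge\frac{C_{n,i}+P^{(i)}(\tau)}{N_1^a+\beta^{n+1-i}}
=\frac{C_{n,i}+\beta\tau^{n-i}/(n-i)!+O(\beta^2)}{1+a\beta\tau^n/n!+O(\beta^2)},
\]
where we used $n+1-i\ge2$. By \eqref{Eq:Tau}, the right-hand side exceeds $C_{n,i}$ for small $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Log}]
By Theorem~\ref{Th:Lower}, $\Lambda^{d(Q)+1}>Q$. This is the lower bound.

For the upper bound, keep the base, with $l_n=2$, and the start-up schedule. Let $b_-=(\bar N/Q)^{1/(n+1)}$ and $b_+=\bar N^{1/(n+1)}$. Replace \eqref{Eq:Rec} by the linear filters
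\[
\dot m_{jk\ell}=f_j-k\,2^{-\ell}m_{jk\ell},\qquad0\le j\le n+1,\quad1\le k\le K,
\]
for all integers $\ell$ with $b_-\le2^\ell<2b_+$. There are at most $2+\log_2Q$ such integers, so it suffices to find a $K$ that depends only on $n$, $i$ and $c$.

For $N\in[\bar N/Q,\bar N]$, take records only at times so late that the first two bounds in \eqref{Eq:Bounds}, and $|m_{jk\ell}|\le2^{\ell+1}R^jN^{j/(n+1)}$, have held for a duration $Kb_+$. As in Lemma~\ref{Lem:Rec}, this is so after a time independent of the signal and the initial state. For $N=0$, take records at all $t\ge T_c/2$. Replace their histories before $T_c/2$ by zero errors, channels, filter states and $y^{(n+1)}$, which preserves \eqref{Eq:Err} and the filter equations.

We claim that, for large $K$, the conclusion of Lemma~\ref{Lem:Pair} holds with the present $c$, provided \eqref{Eq:Close} holds for the index $\ell$ with $b\le2^\ell<2b$. Otherwise, take counterexamples with $K\to\infty$, allowing $Q$, $\bar N$ and $T_c$ to vary, and repeat Step~1 of that proof. After scaling, both histories have length at least $K$ and the same weight $\exp(s/r)$, with a constant $r\in[1,2)$. The limit weight is positive and strictly increasing. Step~2 thus applies with $s_*=-\infty$, and the constant channel is not needed. It gives
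\[
|\bar e_i^1(0)-\bar e_i^2(0)|\le C_{n,i}(\bar N_1^a+\bar N_2^a),
\]
which contradicts \eqref{Eq:Contra} because $c>C_{n,i}$.

Finally, construct $\varphi_i$ as in the proof of Theorem~\ref{Th:Upper}. The conditions $\underline\varphi<+\infty$ and $\overline\varphi>-\infty$ are immediate here, since $N\le\bar N$. Every record then has error at most $cN^a$, and the records with $N=0$ give exactness from $T_c$ on.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Levant2003} A. Levant, Higher-order sliding modes, differentiation and output-feedback control, Int. J. Control 76 (2003) 924--941.

\bibitem{Seeber2021} R. Seeber, H. Haimovich, M. Horn, L. Fridman, H. De Battista, Robust exact differentiators with predefined convergence time, Automatica 134 (2021); arXiv:2005.12366.

\bibitem{Moreno2022} J. A. Moreno, Arbitrary-order fixed-time differentiators, IEEE Trans. Automat. Control 67 (2022); arXiv:2011.02012.

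\bibitem{Holloway2019} J. Holloway, M. Krstic, Prescribed-time observers for linear systems in observer canonical form, IEEE Trans. Automat. Control 64 (2019) 3905--3912.

\bibitem{Aldana2022} R. Aldana-L\'opez, R. Seeber, D. G\'omez-Guti\'errez, M. T. Angulo, M. Defoort, A redesign methodology generating predefined-time differentiators with bounded time-varying gains, Int. J. Robust Nonlinear Control (2022), doi:10.1002/rnc.6315; arXiv:2106.06429.

\bibitem{Levant2017} A. Levant, M. Livne, X. Yu, Sliding-mode-based differentiation and its application, IFAC-PapersOnLine 50 (2017) 1699--1704.

\bibitem{SH2023} R. Seeber, H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, Automatica 148 (2023); arXiv:2111.12638.

\bibitem{Seeber2023} R. Seeber, Worst-case error bounds for the super-twisting differentiator in presence of measurement noise, Automatica 152 (2023).

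\bibitem{SH2026} R. Seeber, H. Haimovich, Deterministically optimal robust exact differentiators of arbitrary order, arXiv:2609.15564 (2026).

\bibitem{Levant2020} A. Levant, M. Livne, Robust exact filtering differentiators, Eur. J. Control 55 (2020) 33--44.

\bibitem{DeVore1989} R. A. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989) 469--478.

\bibitem{Angulo2011} M. T. Angulo, L. Fridman, A. Levant, Robust exact finite-time output based control using high-order sliding modes, Int. J. Systems Sci. 42 (2011) 1847--1857.

\bibitem{McShane1934} E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837--842.

\bibitem{Filippov1988} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

\bibitem{SC1970} I. J. Schoenberg, A. Cavaretta, Solution of Landau's problem concerning higher derivatives on the halfline, MRC Technical Summary Report 1050, University of Wisconsin, 1970.

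\bibitem{Mboup2009} M. Mboup, C. Join, M. Fliess, Numerical differentiation with annihilators in noisy environment, Numer. Algorithms 50 (2009) 439--467.

\bibitem{AubinCellina} J.-P. Aubin, A. Cellina, Differential Inclusions, Springer, 1984.

\bibitem{Levant2005} A. Levant, Homogeneity approach to high-order sliding mode design, Automatica 41 (2005) 823--830.

\bibitem{Cruz2019} E. Cruz-Zavala, J. A. Moreno, Levant's arbitrary-order exact differentiator: a Lyapunov approach, IEEE Trans. Automat. Control 64 (2019) 3034--3039.

\end{thebibliography}
\end{document}
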